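# Certified adaptive subsampling for feature screening without distributional assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

BanditSIS (Ouyang, He and Meng, 2025) speeds up sure independence screening by reading only part of the $n\times p$ predictor matrix. Its guarantee requires independent sub-Gaussian observations. It yields sure screening for correlation gaps of order $n^{-\kappa}$ when $\kappa<1/4$ and $\log p=O(n^\xi)$ with $\xi<1/2-2\kappa$. We give a subsampling method, CertSIS, whose finite-sample screening bound holds for every data set and which needs no preprocessing of the predictors. The method also returns a confidence bound on the largest correlation it has omitted. Its budget depends only on the correlation gaps and a trimmed kurtosis of the weak features. Matching lower bounds show that both dependences have the optimal order among certified methods. For sub-Gaussian data, sure screening extends to $\kappa<1/2$ and $\xi<1-2\kappa$, at a cost of $O(pn^{2\kappa}\log n)$ entries.

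## 1 Introduction

Regression data often contain far more predictors than a model-fitting routine can handle. Sure independence screening (SIS; Fan and Lv, 2008) keeps the $d$ predictors most correlated with the response. Under suitable conditions this shortlist contains every active variable with probability tending to one. Producing it takes a pass over all $np$ entries of the predictor matrix.

Bandit algorithms can avoid such a pass. They have been used for maximum inner product search (Liu et al., 2019; Tiwari et al., 2022) and for nearest neighbors (Bagaria et al., 2021). Ouyang et al. (2025) brought the idea to SIS, using the median elimination rule of Even-Dar et al. (2006). These guarantees rest on range or sub-Gaussian bounds for the entries. The length-squared sampling estimator of Tang (2019) needs no tail bound, but turning its inner products into correlations requires the column norms. Checking a tail bound or computing the norms takes the very pass one hoped to avoid.

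We show that neither is needed. The paper makes three contributions.

- **A screening bound for every data set.** Theorem 1 assumes nothing about independence or tails, and the algorithm knows no column mean or scale. It rests on a one-sided confidence bound for a correlation that is valid for arbitrary vectors.
- **A stronger result in the original setting.** With the conditions and budget of Ouyang et al., the factor $p$ in front of the subsampling error becomes $d\log n$. The admissible range of $(\kappa,\xi)$ grows to the range known for full-data SIS. In their original range, the cost falls to $o(\sqrt n\,p)$.
- **Matching lower bounds.** Among certified methods, the budget is optimal in order on individual well-separated data sets (Theorem 2). It is also minimax optimal over profiles of gaps and kurtoses (Theorem 3). Four moments are the exact threshold for attaining the light-tailed cost at all gaps.

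Section 2 reviews the earlier guarantee and explains the idea. Section 3 defines the method, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Background

### 2.1 Sure Independence Screening

The data are a nonconstant response $\boldsymbol y\in\mathbb R^n$ and columns $X_1,\dots,X_p\in\mathbb R^n$. Let $1\le d<\min(n,p)$. We standardize $\boldsymbol y$ to have mean zero and mean square one, which takes $O(n)$ operations.

Let $x_{ij}$ denote the entries of $X_j$ after the same standardization. They appear in the analysis only, since the algorithm sees raw entries. SIS ranks features by
$$r_j=\Big|\frac1n\sum_{i=1}^n x_{ij}y_i\Big|,$$
with $r_j=0$ whenever the correlation is undefined. The nonempty set of active features is $\mathcal M_*$.

When the rows are i.i.d., let $\omega_j$ be the population correlations. Write $\omega_{(1)}\ge\dots\ge\omega_{(p)}$ for their ordered absolute values, and $\omega_{\min}=\min_{j\in\mathcal M_*}|\omega_j|$.

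In round $l=1,\dots,k$, BanditSIS uses $n_l$ rows and keeps $p_l=\lfloor(p_{l-1}+d)/2\rfloor$ features. Here $p_0=p$, $p_k=d$ and $n_1\asymp\sqrt n$. Its analysis uses two conditions:

- Condition 2 of Ouyang et al. requires uniformly sub-Gaussian variables with variances bounded away from zero and infinity.
- Their Condition 3 concerns every set of $p_{l-1}$ features containing $\mathcal M_*$. All but the best $p_l$ features of the set must satisfy $|\omega_j|\le\omega_{\min}-\Delta_l$, where $\Delta_l>0$.

Under these conditions their main theorem states that the output $\widehat{\mathcal M}_B$ satisfies
$$\mathbb P\{\mathcal M_*\not\subset\widehat{\mathcal M}_B\}\le\sum_{l=1}^k Cp\exp(-cn_l\Delta_l^2).\tag{1}$$

### 2.2 Motivation

A subsample cannot estimate the correlation of an arbitrary column. Making one unread entry $i$ enormous drives $r_j$ to $|y_i|/\sqrt{n-1}$. This is a form of the obstruction of Bahadur and Savage (1956).

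To discard a feature, however, we need only an upper bound on $r_j$. Unread entries can create a large correlation only if their rows carry an appreciable share of $\sum_i y_i^2$. Sampling rows according to the response makes such a set hard to miss.

The remaining difficulty is the denominator. A subsample that overstates the variance of a column understates its correlation. Markov's inequality controls this only up to a constant factor, as in the distribution-free risk bound of Müller et al. (2025, Theorem 2). That cannot resolve small gaps. We use the following result, which Feige introduced to estimate the average degree of a graph by sampling.

**Feige's inequality** (Feige, 2006, Theorem 1). *If $Z_1,\dots,Z_m$ are independent and nonnegative with mean one, then $\mathbb P\{\sum_t Z_t<m+1\}\ge1/13$.*

With constant probability, therefore, a subsample of size $m$ inflates a second moment by a factor of at most $1+1/m$, whatever the tails. An upper quantile over independent subsamples amplifies this probability, in the manner of median-of-means estimation.

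## 3 Method

Put $w_i=(1+y_i^2)/2$, so that $\sum_i w_i=n$. A *block* of size $m$ consists of independent row indices $I_1,\dots,I_m$ with $\mathbb P\{I_t=i\}=w_i/n$. For $f,f'\in\mathbb R^n$ define
$$\langle f,f'\rangle=\frac1m\sum_{t=1}^m\frac{f_{I_t}f'_{I_t}}{w_{I_t}},$$
which is unbiased for $n^{-1}\sum_i f_if_i'$. Related weighting schemes appear in Tang (2019) and Tiwari et al. (2022).

The block statistic of feature $j$ is
$$R_j=\sup\big\{\langle\boldsymbol y,f\rangle:\ f\in\operatorname{span}(\boldsymbol 1,X_j),\ \langle f,f\rangle\le1\big\}.\tag{2}$$
It does not depend on the location or scale of $X_j$. With $\widetilde X_j=X_j-\boldsymbol 1\langle\boldsymbol 1,X_j\rangle/\langle\boldsymbol 1,\boldsymbol 1\rangle$ and $0/0=0$,
$$R_j^2=\frac{\langle\boldsymbol 1,\boldsymbol y\rangle^2}{\langle\boldsymbol 1,\boldsymbol 1\rangle}+\frac{\langle\widetilde X_j,\boldsymbol y\rangle^2}{\langle\widetilde X_j,\widetilde X_j\rangle}.$$
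Computing it takes $m$ reads and $O(m)$ operations.

The inputs of the method are $d$, a budget of $T$ reads, and a level $\delta\in(0,1)$. Set
$$L=\Big\lceil4\log\frac{(d+1)\log_2(2n)}{\delta}\Big\rceil,\qquad B=44L,\qquad N=\min\Big(n,\frac T{4d}\Big).$$
Let $q\ge0$ be the largest integer with $B(2^q-1)\le N$. Every feature has the following sequence of stages.

- Stage $\ell=1,\dots,q$ uses $B$ independent blocks of size $m_\ell=2^{\ell-1}$, shared by all features. Its value $V_{j\ell}$ is the $L$th largest block statistic plus $9/\sqrt{m_\ell}$, rounded up to a multiple of $1/n$.
- If $N=n$, a final stage reads the whole column and has value $r_j$.

**Algorithm 1 (CertSIS).**

1. Set $\widehat{\mathcal M}=\emptyset$ and $U_j=1$ for all $j$.
2. Select a feature $j\notin\widehat{\mathcal M}$ with the largest $U_j$.
3. Suppose $j$ has a stage left. If that stage would take the total number of reads above $T$, go to Step 5. Otherwise run it, replace $U_j$ by the smaller of $U_j$ and the stage value, and go to Step 2.
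4. Suppose $j$ has no stage left. If $|\widehat{\mathcal M}|<d$, add $j$ to $\widehat{\mathcal M}$ and go to Step 2. Otherwise go to Step 5.
5. Set $\widehat U=U_j$. Fill $\widehat{\mathcal M}$ up to size $d$ with the features having the largest remaining bounds. Return $(\widehat{\mathcal M},\widehat U)$.

Refining the most optimistic candidate, with exact evaluation as a last resort, follows Bagaria et al. (2021). Unlike their algorithm, ours uses confidence bounds on one side only.

CertSIS never reads more than $T$ entries. If $\log p\le n$, it uses $O(T+p+n\log n)$ operations. Indeed, at most $n$ row indices are drawn in total. The rounded bounds only decrease, so they can be kept in $n+1$ buckets scanned once from the top. Exact values go into a heap, whose cost is covered by the $n$ reads behind each value.

## 4 Theoretical Results

The main theorem needs no conditions on how the data arose. The following conditions are used only to translate it into population terms. In all of them the rows are i.i.d.

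- **Condition A.** The predictors and the response, standardized in the population, have uniformly bounded sub-Gaussian norms.
- **Condition B.** $\gamma:=\omega_{\min}-\omega_{(d+1)}>0$.
- **Condition C.** $\gamma\ge c_\gamma n^{-\kappa}$ and $\log p=O(n^\xi)$, where $c_\gamma>0$, $0\le\kappa<1/2$ and $0<\xi<1-2\kappa$.

Conditions A and B follow from Conditions 2 and 3 of Ouyang et al. Condition C relaxes their two rate conditions to the exponent range of Fan and Lv (2008).

For arbitrary data, we measure the tails of a column by its *trimmed kurtosis*
$$K_j(\varepsilon)=\min\Big\{\frac1n\sum_i z_i^2:\ 0\le z_i\le x_{ij}^2,\ \ \frac1n\sum_i z_i\ge1-\varepsilon\Big\}.$$
It is nonincreasing in $\varepsilon$, and $K_j(0)\le n$ is the sample kurtosis. For a constant column, set $K_j(\varepsilon)=0$.

**Lemma 1 (One-sided concentration for arbitrary data).** *Fix any data set, any feature $j$ and any block size $m$.*

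*(a)* $\ \mathbb P\{R_j+9/\sqrt m\ge r_j\}\ge1/22$.

*(b) If $r_j<\tau\le1$ and $\Gamma=\tau-r_j$, then*
$$\mathbb P\{R_j+10/\sqrt m\ge\tau\}\le1600\,\frac{1+\tau^2K_j(\Gamma/(4\tau))}{m\Gamma^2}.$$

Part (a) protects the strong features and involves no tail quantity. Tails enter only through part (b), which governs how soon a weak feature can be set aside.

Let $\tau\in(0,1]$, and let $D$ be any set of $d$ features such that $r_j<\tau$ for all $j\notin D$. For those $j$, put $\Gamma_j=\tau-r_j$ and $K_j=K_j(\Gamma_j/(4\tau))$. Define
$$h_j=\min\Big\{n,\ L\,\frac{1+\tau^2K_j}{\Gamma_j^2}\Big\},\qquad H=\sum_{j\notin D}h_j+d\max_{j\notin D}h_j.\tag{3}$$

**Theorem 1 (Finite-sample screening bound for every data set).** *There is an absolute constant $C_0$ such that the following holds for every data set. Probabilities refer to the random blocks.*

*(i) For every budget $T$,*
$$\mathbb P\Big\{\max_{j\notin\widehat{\mathcal M}}r_j\le\widehat U\Big\}\ge1-\delta.\tag{4}$$

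*(ii) For every $\tau$ and $D$ as above, $T\ge C_0H$ implies $\mathbb P\{\widehat U<\tau\}\ge1-\delta$. If also $r_j\ge\tau$ for all $j\in\mathcal M_*$, then*
$$\mathbb P\{\mathcal M_*\subset\widehat{\mathcal M}\}\ge1-2\delta.$$

The algorithm does not know $\tau$, $D$, the gaps or the kurtoses. The budget $H$ does not involve the tails of the response or of the features in $D$. If the budget is too small, (4) still holds, and $\widehat U$ bounds the strength of anything that was missed. If the SIS shortlist is unique, taking $\tau$ to be the $d$th largest $r_j$ gives a budget at which CertSIS returns exactly that shortlist.

We next compare with (1). Put
$$H^*=d\gamma^{-2}+\sum_{j>d}(\omega_{\min}-\omega_{(j)})^{-2}.$$
In the next two corollaries, constants depend only on those in the conditions.

**Corollary 4.1 (Comparison at equal budget).** *Under Conditions A and B, $T\ge CLH^*$ implies*
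$$\mathbb P\{\mathcal M_*\not\subset\widehat{\mathcal M}\}\le2\delta+Cp\,e^{-cn\gamma^2}.$$
*In particular, assume Conditions 2 and 3 of Ouyang et al. Let $T$ be the number of entries read by BanditSIS, and let $\Lambda=\min_l n_l\Delta_l^2$. With $\delta=(d+1)\log_2(2n)e^{-c\Lambda}$, provided this is below one,*
$$\mathbb P\{\mathcal M_*\not\subset\widehat{\mathcal M}\}\le Cd\log(n)\,e^{-c\Lambda}+Cp\,e^{-cn\Delta_k^2}.\tag{5}$$

The right side of (1) is at least $Cpe^{-c\Lambda}$. In (5), the factor $p$ multiplies only an error at the full sample size $n$. For a prescribed level $\delta$, the required order of $\Lambda$ drops from $\log(p/\delta)$ to $\log(d\log(n)/\delta)$. Similar savings are known for arms that are bounded or have a specified null law (Kalyanakrishnan and Stone, 2010; Malloy and Nowak, 2014).

**Corollary 4.2 (Sure screening property).** *Under Conditions A–C, take $\delta=1/n$ and $T=Cpn^{2\kappa}\log n$. Then $\mathbb P\{\mathcal M_*\subset\widehat{\mathcal M}\}\to1$.*

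This budget is always $o(np)$, and it is $o(\sqrt n\,p)$ when $\kappa<1/4$. Outside the sub-Gaussian setting, CertSIS inherits the separation achieved by full-data SIS.

**Corollary 4.3 (Heavy tails).** *Let the rows be i.i.d., and let the standardized predictors have fourth moments at most $\mu$. Assume nothing about the response. Fix $\tau,\eta\in(0,1)$. Let $E$ be the event that $r_j\ge\tau$ on $\mathcal M_*$ and at most $d$ features have $r_j>\tau/2$. If $T\ge C\{nd+pL(\tau^{-2}+\mu/\eta)\}$ for an absolute constant $C$, then*
$$\mathbb P\{\mathcal M_*\not\subset\widehat{\mathcal M}\}\le\mathbb P(E^c)+2\delta+\eta.$$

We turn to optimality. A *procedure* sees $\boldsymbol y$ for free, reads predictor entries adaptively and possibly at random, and returns $(\widehat{\mathcal M},\widehat U)$ with $|\widehat{\mathcal M}|\le d$. It is *$\delta$-certified* if (4) holds on every data set.

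**Theorem 2 (Lower bound on each data set).** *Fix a data set, and let $\rho$ be the fraction of rows with $y_i^2\ge1/2$. Suppose $\rho n\ge4$, $0<\tau\le\sqrt{\rho/8}$, $p\ge2d$ and $\delta\le1/64$. If a $\delta$-certified procedure has $\mathbb P\{\widehat U<\tau\}\ge1/2$ on this data set, then its expected number of reads there is at least*
$$\frac{\rho p}{192}\min\Big\{n,\ \frac{\log(1/\delta)}{\tau^2}\Big\}.$$

Suppose all but $d$ features have $r_j\le\tau/2$ and kurtosis at most $\tau^{-2}$. Then $H\le p\min(n,8L/\tau^2)$. Also $L=O(\log(1/\delta))$ when $\delta\le1/n$. For such $\delta$ and for $\rho$ bounded below, CertSIS is therefore optimal up to a constant on each such data set. This holds even against certified procedures designed for that data set.

The last result covers small gaps and heavy tails.

**Theorem 3 (Minimax budget).** *Let $n$ be a multiple of four, and let $\boldsymbol y$ have equally many entries $1$ and $-1$. Let $\delta\le1/n$ and $\tau\le1/2$. For $j=d+1,\dots,p$, fix numbers $\Gamma_j\in[n^{-1/2},\tau/8]$ and $K_j\ge4$.*

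*Let $\mathcal C$ be the class of matrices whose columns can be ordered so that $r_j\le\tau-\Gamma_j$ and $K_j(0)\le K_j$ for all $j>d$. Let $T^*$ be the smallest budget of a $\delta$-certified procedure with $\mathbb P\{\widehat U<\tau\}\ge1-\delta$ throughout $\mathcal C$.*

*(i) With $H$ computed from these numbers by (3), $cH\le T^*\le C_0H$ for an absolute constant $c>0$.*

*(ii) Fix $\nu\in(2,4]$ and $\mu\ge56$, and replace the kurtosis constraints by $n^{-1}\sum_i|x_{ij}|^\nu\le\mu$ for $j>d$. Then $T^*\asymp H$, with constants depending on $(\nu,\mu)$, where now*
$$h_j=\min\Big\{n,\ L\Big(\Gamma_j^{-2}+(\tau/\Gamma_j)^{\nu/(\nu-2)}\Big)\Big\}.$$

Thus every term of (3) is needed in the worst case. Four moments give the same cost as $\pm1$ entries. With fewer moments, the cost grows by a power of $1/\Gamma_j$ as the gap shrinks, until whole columns must be read.

## 5 Conclusion

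Subsampled correlation screening can be certified without distributional assumptions and without a preliminary pass over the predictors. Heavy tails affect its cost but not the validity of the certificate, and (3) gives the minimax order of that cost.

The results concern orders of magnitude. We have not optimized the constants (the proof gives only $C_0<10^9$), and we report no experiments. The lower bounds apply to certified procedures, so they do not rule out cheaper methods that are valid only under a particular model. A version with practical constants is the natural next step.

## Supplementary Material

### S1 Proof of Lemma 1

Drop the index $j$, and let $x$ be the standardized column. Choose its sign so that $n^{-1}\sum_i x_iy_i=r$. We use $1/w_i\le2$, $y_i^2/w_i\le2$ and
$$\operatorname{var}\langle f,f'\rangle\le\frac1{mn}\sum_i\frac{f_i^2f_i'^2}{w_i}.\tag{6}$$

**(a)** Since $R\ge0$, we may assume $r>9/\sqrt m$. By (6), $\langle x,\boldsymbol y\rangle$ has mean $r$ and variance at most $2/m$. By Chebyshev's inequality, it exceeds $r-8/\sqrt m$ with probability at least $31/32$.

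The variables $x_{I_t}^2/w_{I_t}$ are independent and nonnegative with mean one. Feige's inequality gives $\langle x,x\rangle<1+1/m$ with probability at least $1/13$.

Both events hold with probability at least $1/13-1/32>1/22$. In that case, taking $f=x/\sqrt{1+1/m}$ in (2) gives
$$R\ge\Big(r-\frac8{\sqrt m}\Big)\Big(1-\frac1{2m}\Big)\ge r-\frac9{\sqrt m}.$$

**(b)** We may assume $m\Gamma^2>1600$, so that $10/\sqrt m<\Gamma/4$. Let $\varepsilon=\Gamma/(4\tau)\le1/4$, and let $z$ attain $K=K(\varepsilon)$. Define
$$v=\begin{pmatrix}\langle\boldsymbol 1,\boldsymbol y\rangle\\ \langle x,\boldsymbol y\rangle\end{pmatrix},\qquad
G=\begin{pmatrix}\langle\boldsymbol 1,\boldsymbol 1\rangle&\langle\boldsymbol 1,x\rangle\\ \langle\boldsymbol 1,x\rangle&\langle x,x\rangle\end{pmatrix}.$$
Let $G'$ be $G$ with its lower right entry replaced by $\langle\boldsymbol 1,z\rangle$. Then $G\succeq G'$, $\mathbb EG'\succeq(1-\varepsilon)I$ and $\mathbb Ev=(0,r)^\top$. By (6),
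$$\mathbb E\|v-\mathbb Ev\|^2\le\frac4m,\qquad\mathbb E\|G'-\mathbb EG'\|_F^2\le\frac{6+2K}m.$$
Hence $\|v\|\le r+\Gamma/4$ and $G\succeq(1-2\varepsilon)I$, except with probability at most
$$\frac{64+16\tau^2(6+2K)}{m\Gamma^2}\le\frac{160(1+\tau^2K)}{m\Gamma^2}.$$
Outside this exceptional event, $R^2=v^\top G^{-1}v$. Since $(1-s)^{-1/2}\le1+s$ for $s\in[0,1/2]$,
$$R\le\Big(r+\frac\Gamma4\Big)\Big(1+\frac\Gamma{2\tau}\Big)\le r+\frac{3\Gamma}4<\tau-\frac{10}{\sqrt m}.$$
For a constant column, the same argument applies with the second coordinate deleted. ∎

### S2 Proof of Theorem 1

Regard all stage values as defined in advance, whether or not they are computed.

**(i)** By Lemma 1(a) and Chernoff's bound,
$$\mathbb P\{V_{j\ell}<r_j\}\le\mathbb P\{\operatorname{Bin}(44L,1/22)<L\}\le e^{-L/4}.$$
Let $J$ consist of $d+1$ features with the largest $r_j$. Since $q\le\log_2(2n)$, a union bound shows that, with probability at least $1-\delta$, we have $U_j\ge r_j$ at all times for all $j\in J$.

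At most $d$ features are returned, so the largest omitted correlation is attained at some $j\in J$. For that feature, $r_j\le U_j\le\widehat U$.

**(ii)** Let $S_j$ be the total cost of the stages of $j$, up to and including the first with value below $\tau$. If there is no such stage, count all its stages and call $j$ *unresolved*.

*Step 1: reduction.* We claim that $\widehat U<\tau$ whenever $\sum_jS_j\le T$ and no feature outside $D$ is unresolved.

Suppose instead that $\widehat U\ge\tau$. The bound selected in Step 2 of the algorithm is nonincreasing in time, so every selected feature had $U_j\ge\tau$ when selected. Every stage that was run or refused is therefore counted in $\sum_jS_j$, and so no stage was refused. The algorithm must then have stopped after finding $d+1$ unresolved features. One of them lies outside $D$, a contradiction.

*Step 2: total cost.* Always $S_j\le2N$, so $\sum_{j\in D}S_j\le T/2$. For $j\notin D$, put $a_j=(1+\tau^2K_j)/\Gamma_j^2\ge1$.

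Rounding adds at most $1/n\le m_\ell^{-1/2}$. Thus $V_{j\ell}\ge\tau$ requires $L$ blocks with $R_j+10/\sqrt{m_\ell}\ge\tau$. By Lemma 1(b), with $C_1=70400e$,
$$\mathbb P\{V_{j\ell}\ge\tau\}\le\binom{44L}L\Big(\frac{1600a_j}{m_\ell}\Big)^L\le\Big(\frac{C_1a_j}{m_\ell}\Big)^L.\tag{7}$$

The first stage costs at most $B$, and the stage after stage $\ell$ costs at most $4Bm_\ell$. This includes the exact stage, because $N<B(2^{q+1}-1)$. Therefore
$$S_j\le B+4B\sum_{\ell\le q}m_\ell\,\mathbf 1\{V_{j\ell}\ge\tau\}.$$
Write $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. Minkowski's inequality and (7) give
$$\|S_j\|_{L/2}\le B+4B\sum_\ell m_\ell\min\{1,(C_1a_j/m_\ell)^2\}\le17BC_1a_j.$$
Together with $S_j\le2n$, this gives $\|S_j\|_{L/2}\le C_2h_j$, where $C_2=748C_1$.

Take $C_0=2eC_2$. Minkowski's and Markov's inequalities, which need no independence between features, yield
$$\mathbb P\Big\{\sum_{j\notin D}S_j>T/2\Big\}\le(2C_2H/T)^{L/2}\le e^{-L/2}.$$

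*Step 3: unresolved features.* If $N=n$, the exact stage resolves every $j\notin D$.

Otherwise $n>N=T/(4d)\ge C_0h_j/4$ for all $j\notin D$. It follows that $h_j=La_j$ and $q\ge1$. Moreover, $m_q>N/(4B)=T/(704Ld)$, so
$$\frac{C_1a_j}{m_q}\le\zeta_j:=\frac{dh_j}{2eH}.$$
By (3), $\zeta_j\le1/(2e)$ and $\sum_{j\notin D}\zeta_j\le d/(2e)$. By (7), some $j\notin D$ is unresolved with probability at most $\sum_{j\notin D}\zeta_j^L\le de^{-L}$.

The failure probabilities in Steps 2 and 3 sum to at most $(d+1)e^{-L/4}\le\delta$. Finally, when $\widehat U<\tau$ and the event in (4) holds, every feature with $r_j\ge\tau$ is retained. ∎

### S3 Proofs of the corollaries

Fix $j$. Let $u_i$ and $v_i$ be the predictor and the response standardized by their population moments. Bars denote averages over the $n$ rows, and $\widehat\sigma^2=\overline{u^2}-\bar u^2$.

**Corollary 4.1.** Let $\mu\ge1$ bound $\mathbb Eu_1^4$ uniformly in $j$. Put $\theta=\gamma/128$ and $b^2=\mu/\theta$.

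The six variables $u$, $v$, $u^2$, $v^2$, $uv$ and $u^2\mathbf 1\{|u|>b\}$ have bounded sub-exponential norms. By Bernstein's inequality, their averages are within $\theta$ of their means, except with probability $Ce^{-cn\theta^2}$.

The variable $u^4\mathbf 1\{|u|\le b\}$ lies in $[0,b^4]$ and has mean at most $\mu$. By Chernoff's bound, its average is at most $2\mu$, except with probability $e^{-n\mu/(3b^4)}=e^{-n\theta^2/(3\mu)}$.

Assume these events hold for all $j$. This fails with probability at most $Cpe^{-cn\gamma^2}$. The sample variances then lie in $[1-2\theta,1+\theta]$, and the sample covariance is within $2\theta$ of $\omega_j$. Hence
$$\big|r_j-|\omega_j|\big|\le\frac{4\theta}{1-2\theta}\le\frac\gamma4.$$

Now take $z_i=x_{ij}^2\mathbf 1\{|u_i|\le b\}$, where $x_{ij}=(u_i-\bar u)/\widehat\sigma$. If $|u_i|>b$, then $x_{ij}^2\le8u_i^2$. Since $\mathbb E[u_1^2\mathbf 1\{|u_1|>b\}]\le\mu/b^2=\theta$, we obtain $\bar z\ge1-16\theta=1-\gamma/8$. Also $x_{ij}^4\le32(u_i^4+1)$. Therefore
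$$K_j(\gamma/8)\le32(2\mu+1).$$

Apply Theorem 1 conditionally on the data, with $\tau=\omega_{\min}-\gamma/4$ and $D$ a set of $d$ features with the largest $|\omega_j|$. Every active feature has $r_j\ge\tau$. For $j\notin D$,
$$\Gamma_j\ge(\omega_{\min}-|\omega_j|)/2\ge\gamma/2,\qquad\Gamma_j/(4\tau)\ge\gamma/8.$$
Thus $H\le CLH^*$, which proves the first assertion.

For the second, apply Condition 3 of Ouyang et al. successively to the best $p_{l-1}$ features in the population. By induction these sets contain $\mathcal M_*$, and $\omega_{\min}-\omega_{(p_l+1)}\ge\Delta_l$. In particular, $\gamma\ge\Delta_k$. With $n_0=0$, the number of entries read by BanditSIS is
$$\sum_lp_{l-1}(n_l-n_{l-1})=\sum_l(p_{l-1}-p_l)n_l+dn_k\ge\Lambda H^*.$$
For the stated $\delta<1$, we have $c\Lambda>1$ and $L=\lceil4c\Lambda\rceil\le5c\Lambda$. A small enough $c$ therefore ensures $T\ge CLH^*$. ∎

**Corollary 4.2.** Here $H^*\le p/\gamma^2$, $L=O(\log n)$ and $\log p=o(n\gamma^2)$. Apply Corollary 4.1. ∎

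**Corollary 4.3.** If $\widehat\sigma^2\ge1/2$, then $K_j(0)\le64\,\overline{u^4}$. By Chebyshev's inequality,
$$\mathbb P\{\widehat\sigma^2<1/2\}\le\mathbb P\{\overline{u^2}<3/4\}+\mathbb P\{\bar u^2>1/4\}\le20\mu/n.$$
Since $K_j(0)\le n$, it follows that $\mathbb EK_j(0)\le84\mu$. Hence $\sum_jK_j(0)\le84\mu p/\eta$ with probability at least $1-\eta$.

On $E$, choose $D$ to contain all features with $r_j>\tau/2$. Then $H\le nd+4L\sum_j\{\tau^{-2}+K_j(0)\}$, and Theorem 1 applies. ∎

### S4 Proof of Theorem 2

The argument is a randomized form of block sensitivity (Nisan, 1991).

Let $A=\{i:y_i^2\ge1/2\}$ and $g=|A|=\rho n$. Let $u=\lfloor2n\tau^2\rfloor+1$, so that $u\le g/2$. For $S\subset A$ of size $u$, alter column $j$ by adding $My_i$ to its entries $i\in S$. As $M\to\infty$, its correlation with $\boldsymbol y$ tends to that of $(y_i\mathbf 1\{i\in S\})_i$, which is at least
$$\Big(\frac1n\sum_{i\in S}y_i^2\Big)^{1/2}\ge\sqrt{\frac u{2n}}>\tau.$$
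Fix $M$ so large that the altered correlation exceeds $\tau$ for all $j$ and $S$.

Put $t=(g/8)\min\{1,\log(1/\delta)/u\}$. On the original data, let $N_j$ be the number of reads from column $j$, and let
$$F_j=\{j\notin\widehat{\mathcal M},\ \widehat U<\tau,\ N_j\le t\}.$$
Draw $S$ uniformly, independently of the procedure's random seed. For any seed in $F_j$, the set $S$ avoids all entries read from column $j$ with probability at least
$$(1-2t/g)^u\ge e^{-4tu/g}\ge\sqrt\delta.$$
When it does, the run on the altered data is identical and violates the event in (4). Averaging (4) over $S$ gives $\sqrt\delta\,\mathbb P(F_j)\le\delta$, so $\mathbb P(F_j)\le1/8$.

At least $p/2$ features are always omitted, and $\mathbb P\{\widehat U<\tau\}\ge1/2$. Hence
$$\sum_j\mathbb P\{N_j>t\}\ge p/4-p/8,$$
and the expected number of reads is at least $pt/8$. The stated bound follows from $u\le3\max(1,n\tau^2)$ and $\log(1/\delta)>3$. ∎

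### S5 Proof of Theorem 3

We first adapt the usual change of measure (see Kaufmann et al., 2016) to sampling without replacement.

**Lemma 2.** *Under $Q_u$, let a uniformly random set of $u$ out of $g$ cells be marked. Let $u\ne u'$ satisfy $1\le u,u'\le4g/5$ and $u'\ge u/2$. Suppose a randomized adaptive procedure inspects $Z$ distinct cells, and an event $F$ determined by its run has $Q_u(F)\ge3/4$ and $Q_{u'}(F)\le\delta\le1/64$. Then*
$$\mathbb E_uZ\ge\frac1{640}\min\Big\{g,\ \frac{gu\log(1/\delta)}{(u-u')^2}\Big\}.$$

*Proof.* Let $t$ be the displayed minimum divided by $80$, and suppose $\mathbb E_uZ<t/8$. Abort the procedure if it requests a new cell after inspecting $\lfloor t\rfloor$ cells or after finding more than $u/4$ marks.

Under $Q_u$, the expected number of marks found is at most $tu/(g-t)\le u/79$. By Markov's inequality, each reason for aborting has probability at most $1/8$. The event that $F$ occurs without an abort thus has probability at least $1/2$ under $Q_u$ and at most $\delta$ under $Q_{u'}$.

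After $s\le t$ cells containing $a\le u/4$ marks, the next cell is marked with probability $\pi=(u-a)/(g-s)$ under $Q_u$ and $\pi'=(u'-a)/(g-s)$ under $Q_{u'}$. Here $\pi'\ge u/\{4(g-s)\}$ and $1-\pi'\ge1/6$. The Kullback–Leibler divergence of this step is at most
$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{25(u-u')^2}{ug}.$$
By the chain rule, the divergence of the whole run is at most $\frac{25}{80}\log(1/\delta)$. By data processing, it is at least $\frac12\log(1/\delta)-\log2\ge\frac13\log(1/\delta)$. This is a contradiction. ∎

**Upper bounds.** The upper bound in (i) is Theorem 1. For (ii), take $z_i=x_{ij}^2\mathbf 1\{x_{ij}^2\le b\}$ with $b=(\mu/\varepsilon)^{2/(\nu-2)}$. The mass removed is at most $\mu b^{1-\nu/2}=\varepsilon$, so
$$K_j(\varepsilon)\le\mu b^{2-\nu/2}=\mu^{2/(\nu-2)}\varepsilon^{-(4-\nu)/(\nu-2)}.$$
Substituting this into (3) gives the claim.

**Hard columns.** The hypotheses force $n\ge256$, and they give $L\le C\log(1/\delta)$. Split the rows into $g=n/4$ cells, each with responses $(1,1,-1,-1)$. In cell $i$, give a column the entries
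$$(a_i+e_i,\ \ a_i-e_i,\ \ -a_i+e_i,\ \ -a_i-e_i).$$
This column has mean zero and correlation $\bar a/(\overline{a^2}+\overline{e^2})^{1/2}$, where bars now average over cells.

For each pair $(\Gamma,K)=(\Gamma_j,K_j)$, we define a *high* law and a *low* law by marking $u^+$ and $u^-$ random cells, respectively. High columns will have correlation at least $\tau$. Low columns will satisfy the $j$th constraint of $\mathcal C$.

*Case $K\tau^2\le1$.* Let $e_i=0$. Let $a_i=1$ on marked cells and $a_i=-1$ elsewhere. Take
$$u^+=\lceil g(1+\tau)/2\rceil,\qquad u^-=\lfloor g(1+\tau-\Gamma)/2\rfloor.$$
Since $g\Gamma\ge4$, we have $g/2\le u^-<u^+\le4g/5$ and $u^+-u^-\le g\Gamma$. The high correlation is at least $\tau$, the low correlation lies in $[0,\tau-\Gamma]$, and the kurtosis is one. Moreover,
$$\frac{gu^-}{(u^+-u^-)^2}\ge\frac1{2\Gamma^2}.$$

*Case $K\tau^2>1$.* Put $\varepsilon=\Gamma/\tau\le1/8$ and
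$$u^+=\lceil72\varepsilon^2g/K\rceil,\qquad u^-=2u^+,\qquad W=3\varepsilon g/u^+.$$
Then $u^-\le9g/16+2\le4g/5$ and $W\le K/(24\varepsilon)$. Let
$$a_i=\tau,\qquad e_i=\big(1-\tau^2-3\varepsilon+W\,\mathbf 1\{i\text{ is marked}\}\big)^{1/2}.$$
The high column has variance one and correlation $\tau$. The low column has variance $1+3\varepsilon$ and correlation $\tau/\sqrt{1+3\varepsilon}\le\tau(1-\varepsilon)=\tau-\Gamma$.

The fourth moment within cell $i$ is at most $2(a_i^2+e_i^2)^2$. In the low column, $a_i^2+e_i^2$ has mean $1+3\varepsilon$ and variance at most $W^2u^-/g=6\varepsilon W$ across cells. Its kurtosis is therefore at most
$$2+12\varepsilon W\le2+K/2\le K.$$
Moreover,
$$\frac{gu^+}{(u^+-u^-)^2}=\frac g{u^+}\ge\min\Big\{\frac g2,\ \frac{K\tau^2}{144\Gamma^2}\Big\}.$$

In both cases, Lemma 2 applies in either direction and gives a lower bound of $ch_j$ reads. Below, the columns are independent. When one column is tested, the others count as part of the procedure's randomization.

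**The sum in $H$.** Let the first $d$ columns equal $\boldsymbol y$, and draw each column $j>d$ from its low law. The matrix lies in $\mathcal C$. With probability at least $1-2\delta\ge3/4$, both $\widehat U<\tau$ and the event in (4) hold, which forces $\widehat{\mathcal M}=\{1,\dots,d\}$.

Thus $F=\{j\notin\widehat{\mathcal M},\ \widehat U<\tau\}$ has probability at least $3/4$ for each $j>d$. If column $j$ is switched to its high law, (4) bounds the probability of $F$ by $\delta$. Applying Lemma 2 and summing over $j$ gives
$$T^*\ge c\sum_{j>d}h_j.$$

**The maximum in $H$.** Let $j^*$ maximize $h_j$. Draw columns $1,\dots,d$ and $j^*$ from the high law of $j^*$, and draw the others from their low laws. One of the $d+1$ high columns must be omitted. By (4), $F=\{\widehat U\ge\tau\}$ has probability at least $1-\delta$.

Switching any one high column to the low law of $j^*$ gives a matrix in $\mathcal C$, where $F$ has probability at most $\delta$. Applying Lemma 2 to each of these columns gives
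$$T^*\ge c(d+1)h_{j^*}.$$
Averaging the two bounds proves (i).

**The lower bound in (ii).** Use the same construction with $K=4\varepsilon^{-(4-\nu)/(\nu-2)}$, where $\varepsilon=\Gamma/\tau$. Then $K\tau^2/\Gamma^2=4(\tau/\Gamma)^{\nu/(\nu-2)}$, so only the moment constraint needs checking.

Columns with entries $\pm1$ have $\nu$th moment one. In the second case, $W\le\varepsilon^{-2/(\nu-2)}$, and the squared standardized entries of the low column in cell $i$ are at most $2(1+W\,\mathbf 1\{i\text{ is marked}\})$. Its $\nu$th moment is therefore at most
$$8\big(1+6\varepsilon W^{(\nu-2)/2}\big)\le56.\qquad∎$$
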